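\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\U}{\mathcal U}
\newcommand{\cW}{\mathcal W}
\newcommand{\cE}{\mathcal E}
\newcommand{\fS}{\mathfrak S}
\newcommand{\ba}{\mathbf a}
\newcommand{\bg}{\mathbf g}
\newcommand{\br}{\mathbf r}
\newcommand{\bu}{\mathbf u}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bI}{\mathbf I}
\newcommand{\bP}{\mathbf P}
\newcommand{\bV}{\mathbf V}
\newcommand{\bW}{\mathbf W}
\newcommand{\bX}{\mathbf X}
\newcommand{\bS}{\boldsymbol\Sigma}
\newcommand{\ind}[1]{\mathbb I\{#1\}}
\newcommand{\fr}{\operatorname{fr}}
\newcommand{\tr}{\operatorname{tr}}

\title{What a learned graph prior is worth: a sharp threshold\\ for partially known Gaussian graphical models}
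\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many observations are needed to recover the support of a partially known Gaussian graphical model when the graph prior is supplied as a learned score function. We study sparse, weakly coupled models on $n$ nodes with edge strength $\beta$, at most $D$ unknown pairs per node, and priors of entropy $o(\log n)$ per edge. Without a prior, the threshold is $2\beta^{-2}\log D$. With the \emph{exact} score, $o(\beta^{-2}\log n)$ observations suffice. With a score that is only known to have \emph{small score-matching error}, we prove that the threshold is $2\beta^{-2}\log_+(D\beta^2)$, provided the edge weights take finitely many known values. Above it, one score evaluation suffices. Below it, exponentially many evaluations of an exponentially accurate score can be useless. If the weights range over an interval, small score-matching error never guarantees more than a constant-factor saving.
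\end{abstract}

\section{INTRODUCTION}

A Gaussian graphical model (GGM) records the conditional dependencies of a normal vector in the support of its precision matrix. When observations are scarce, one would like to draw on two other sources of information: entries of the graph that are already known, and graphs previously seen in the same domain. Sevilla, Marques and Segarra (2024) combined the two. They fit a graph neural network to a dataset of graphs by denoising score matching, and then call it inside an annealed Langevin sampler. Their experiments show gains that shrink as more entries become unknown. For fully unknown graphs, their method needs a preliminary screening step to outperform the graphical lasso. This paper asks how many observations such a learned prior can be guaranteed to save.

\medskip\noindent\textbf{Related work and limitations.}
The theorem of Sevilla et al. (2024) gives consistency in fixed dimension under exact sampling, so it does not measure the benefit of the prior. Sample complexity theory for GGMs concerns classes of sparse graphs (Wang et al., 2010; Misra et al., 2020). Recovery thresholds for structured families of graphs are known when the edges are observed through independent noise (Hou and Liu, 2026), but sample correlations are dependent.

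For linear inverse problems, posterior sampling from scores is intractable in general (Gupta et al., 2024; Bruna and Han, 2024). Lee et al. (2026) obtain sparse recovery guarantees by measuring the score error under tilted laws, which training does not control. Xun and Price (2026) prove query lower bounds for unconditional sampling with inexact scores. We borrow their use of a random codebook hidden behind the score of a base distribution. These works do not give a sample threshold for GGMs.

Our algorithm is a reduction in total variation. Brennan et al. (2021) study when a masked Wishart matrix with identity covariance resembles independent Gaussians. The closest reduction is that of Bresler and Harbuzova (2025), who map spiked covariance models to spiked Wigner models by orthogonalizing, suppressing small biases, and converting bits to Gaussians. They treat a rank-one signal with more samples than dimensions. We follow a similar outline for arbitrary sparse graphs, possibly with far fewer samples than dimensions. Kernels correcting a Gaussian source also appear in Lou et al. (2025), and our last step is the rejection kernel of Ma and Wu (2015) and Brennan et al. (2018).

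\medskip\noindent\textbf{Addressing these limitations.}
A small training loss constrains the network only at inputs that resemble a graph plus independent noise. The estimator must therefore build such an input from its $k$ observations. Screening the sample correlations leaves about $nDe^{-k\beta^2/2}$ candidate edges, and this set is a function of only $nk$ numbers. If there are many more candidates than that, any input that highlights them can be distinguished from the training inputs. The same comparison between degree and dimension is familiar for random geometric graphs (Bangachev and Bresler, 2024). It suggests a transition at $De^{-k\beta^2/2}\approx k$. We prove that the transition occurs there, over all algorithms.

\medskip\noindent\textbf{Contributions.}
We establish three results.\\
1) Above $2\beta^{-2}\log_+(D\beta^2)$ observations, a polynomial-time map turns the data into the adjacency matrix plus independent Gaussian noise. The validation error of any graph denoiser then transfers to GGM estimation (Theorem~\ref{thm:upper}).\\
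2) Below this threshold, no black-box use of a learned score succeeds in general (Theorem~\ref{thm:lower}). In particular, when $k=n^{o(1)}$, score matching guarantees no first-order gain over thresholding the sample covariance, although the exact score saves an unbounded factor.\\
3) Weights ranging over an interval create a second obstruction, which limits the guaranteed saving to a constant factor even when $D\beta^2\le1$ (Theorem~\ref{thm:weights}).

\medskip\noindent\textbf{Notation.}
Vectors and matrices are bold. Binary vectors are identified with their supports, and $\triangle$ denotes symmetric difference. The degree of a set of pairs is its maximum degree as a graph. We write $x_+=\max\{x,0\}$, $H$ for entropy in nats, and $\varphi$ for the standard normal density. The scalar $Z$ and the vector $\bz$ are standard normal. Limits are taken as $n\to\infty$, and ``w.h.p.'' means with probability $1-o(1)$.

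\section{PROBLEM FORMULATION}

The graph has $n$ nodes and degree at most $d$. Its entries are known except on a set $\U$ of pairs, which has degree at most $D$ and size $|\U|\ge nD/4$. A fully unknown graph corresponds to $D=n-1$. The unknown part $\ba\in\{0,1\}^{\U}$ has at most $m$ edges. Its law given the known entries is the prior $p$.

The matrix $\bX\in\mathbb R^{n\times k}$ has independent columns with law $\mathcal N(\mathbf 0,\bS)$, where
\[
\bS^{-1}=\bI-\beta\bW .
\]
Here $\bW$ is symmetric, with $W_e\in\cW$ on edges and zeros elsewhere. The set $\cW\subset\{w:|w|\ge1\}$ is fixed and bounded, and contains $1$. The estimator knows $\beta$ and $\cW$. The assignment of weights to edges is unknown and may depend on the graph in any way, possibly at random. We assume throughout that
\begin{equation}\label{eq:scaling}
\begin{gathered}
\beta=n^{-b+o(1)},\quad D=n^{\gamma+o(1)},\quad d=n^{o(1)},\quad m=n^{1+o(1)},\\
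\beta d\to0,\qquad m\le nd/32,\qquad k=\lceil2\alpha\beta^{-2}\log n\rceil,
\end{gathered}
\end{equation}
for constants $b\ge0$, $0<\gamma\le1$ and $\alpha>0$. The condition $m\le nd/32$ can be arranged by enlarging the degree bound.

Let $p_\sigma$ be the density of $\ba+\sigma\bz$. The posterior mean in this Gaussian channel is $\bar\ba_p(\by,\sigma)=\by+\sigma^2\nabla\log p_\sigma(\by)$. A learned score $\bg$ similarly defines $\bar\ba_{\bg}(\by,\sigma)=\by+\sigma^2\bg(\by,\sigma)$. Its error is
\begin{equation}\label{eq:excess}
\Delta_\sigma(\bg)=\sigma^2\,\E_{p_\sigma}\|\bg-\nabla\log p_\sigma\|^2
=\sigma^{-2}\,\E_{p_\sigma}\|\bar\ba_{\bg}-\bar\ba_p\|^2,
\qquad \Delta(\bg)=\sup_{\sigma>0}\Delta_\sigma(\bg).
\end{equation}
Up to normalization, $\Delta_\sigma$ is the excess of the denoising score-matching loss over its minimum (Vincent, 2011). This is the loss used by Sevilla et al. (2024). A \emph{query} is an evaluation of $\bg$ at a pair $(\by,\sigma)$ chosen by the estimator, possibly adaptively.

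An estimate $\hat\ba$ \emph{recovers} the graph if $|\hat\ba\triangle\ba|/m\to0$ in probability. It \emph{fails} if $|\hat\ba\triangle\ba|\ge(1-o(1))m$ w.h.p., in which case it does no better than the empty graph.

\begin{problem}\label{prob:main}
Find the values of $\alpha$ for which one estimator, given $\bX$, the known entries and queries to $\bg$, recovers the graph for every prior with $H(p)=o(m\log n)$ and every score with small error $\Delta(\bg)$.
\end{problem}

The entropy condition says that the prior is informative. For instance, it holds for any distribution on relabelings of $e^{O(n\log n)}$ graphs when $m/n\to\infty$. Table~\ref{tab:main} collects our answers.

\begin{table}[h]\centering
\begin{tabular}{lll}\toprule
Access to the prior & Critical value of $\alpha$ & Reference\\\midrule
None & $\gamma$ & Proposition~\ref{prop:bench}, Theorem~\ref{thm:lower}\\
Exact score & $0$ & Proposition~\ref{prop:bench}\\
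Learned score, finite $\cW$ & $(\gamma-2b)_+$ & Theorems~\ref{thm:upper} and~\ref{thm:lower}\\
Learned score, $\cW=[1,2]$ & between $\max\{\gamma-2b,c_0\gamma\}$ and $\gamma$ & Theorems~\ref{thm:lower} and~\ref{thm:weights}\\\bottomrule
\end{tabular}
\caption{Recovery thresholds for $k=2\alpha\beta^{-2}\log n$. For $b=0$, the third row is attained by Proposition~\ref{prop:bench}(a). The last row assumes $d\ge\log^2n$, and $c_0>0$ is absolute.}\label{tab:main}
\end{table}

\section{LEARNED SCORES FOR SUPPORT ESTIMATION}

Section~\ref{sec:bench} treats estimation with no prior and with the exact score. Section~\ref{sec:estimator} develops tests that remove the dependence between sample correlations. Section~\ref{sec:algorithm} combines these tests into an estimator for Problem~\ref{prob:main}. All lemmas are proved in the Supplementary Material (SM).

\subsection{Two benchmarks}\label{sec:bench}

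Let $\br_1,\dots,\br_n$ be the rows of $\bX$. For a pair $e=(i,j)$ with $i<j$, put
\[
t_e=\beta\langle\br_i,\br_j\rangle,\qquad \mu^2=k\beta^2=2\alpha\log n+o(1),\qquad \omega=\beta d\log n=o(\log n).
\]

\begin{lemma}\label{lem:mgf}
If a set $F$ of pairs has degree $O(d)$ and $|V_e|=O(1)$, then
\[
\log\E\exp\Big(\sum_{e\in F}V_et_e\Big)=\mu^2\sum_{e\in F}\big(V_eW_e+V_e^2/2\big)+O(|F|\omega).
\]
\end{lemma}

\begin{proposition}\label{prop:bench}
(a) If $\alpha>\gamma$, thresholding $|t_e|$ recovers the graph.\\
(b) For every $\alpha>0$ and every prior with $H(p)=o(m\log n)$, one query to the exact score recovers the graph.
\end{proposition}

\begin{proof}
(a) Choose $\varepsilon\in(0,1)$ with $\alpha(1-\varepsilon)^2>\gamma$, and keep the pairs with $|t_e|>(1-\varepsilon)\mu^2$. By Lemma~\ref{lem:mgf} and Chernoff's bound, an edge is missed with probability $o(1)$, and a non-edge is kept with probability at most $n^{-\alpha(1-\varepsilon)^2+o(1)}$. The expected number of errors is $o(m)$.

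(b) We use an exponential-weights argument (cf.\ Dalalyan and Tsybakov, 2008). Let $y_e=\ind{|t_e|>\mu^2/2}$ and $\lambda=\mu^2/9$. An error $y_e\ne a_e$ forces $|t_e-\mu^2W_e|\ge\mu^2/2$. Apply Lemma~\ref{lem:mgf} with $V_e=\pm1/2$ and sum over the signs. For any $F$ of degree at most $2d$, the probability that $\by$ errs on all of $F$ is at most
$2^{|F|}e^{-|F|(\mu^2/8-O(\omega))}\le e^{-\lambda|F|}$.

Query $(\by,\lambda^{-1/2})$. The vector $\bar\ba_p$ is the average of the graphs $\ba'$ with unnormalized weights
\[
p(\ba')\exp\big(\lambda N(\ba')-\lambda|\ba'\triangle\ba|/2\big),
\]
where $N(\ba')$ counts the errors of $\by$ in $\ba'\triangle\ba$. Summing over the possible error sets gives $\E[e^{\lambda N(\ba')}\mid\ba]\le4^m$. For fixed $\delta>0$, the graphs with $|\ba'\triangle\ba|\ge\delta m$ thus have expected total weight at most $4^me^{-\lambda\delta m/2}=e^{-\Omega(m\log n)}$. The true graph has weight $p(\ba)$, which is $e^{-o(m\log n)}$ w.h.p.\ by Markov's inequality. Hence $\|\bar\ba_p-\ba\|^2\le\delta m+o(m)$ w.h.p. Rounding makes at most $4\|\bar\ba_p-\ba\|^2$ errors.
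\end{proof}

The query in part (b) is far from the training distribution, so \eqref{eq:excess} says nothing about how a learned score answers it.

\subsection{Proposed estimator}\label{sec:estimator}

We now construct a query that does have the training distribution. Assume $b>0$, and let $\zeta_e=\langle\br_i,\br_j\rangle/\|\br_i\|$ for $e=(i,j)$, $i<j$. On a sufficiently sparse set of pairs, each $\zeta_e$ is close to $\mathcal N(\mu W_e,1)$ given the preceding ones. The discrepancies are polynomially small, but their sum need not be small. We therefore use randomized tests whose acceptance probabilities are flat to high order.

\begin{lemma}\label{lem:flat}
Fix $J\in\mathbb N$ and $\varepsilon,\kappa>0$, and let $q=n^{-\varepsilon^2/4}$. Suppose that a step function $f^0:\mathbb R\to[0,1]$ equals $u_j\in[q,1-q]$ on each of $J$ disjoint intervals $\{|x-c_j|\le\varepsilon\sqrt{\log n}\}$. For large $n$ there is $f:\mathbb R\to[0,1]$, equal to $f^0$ outside $\bigcup_j[c_j-1,c_j+1]$, such that
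\begin{equation}\label{eq:flat}
\E f(c_j+\delta+sZ)=u_j+O(n^{-3})\qquad\text{whenever }|\delta|+|s-1|\le n^{-\kappa}.
\end{equation}
It is obtained by solving a linear system of constant size.
\end{lemma}

When \eqref{eq:flat} holds, we call $f$ \emph{flat at $c_j$ with value $u_j$}.

\begin{lemma}\label{lem:bits}
Let $b,\varepsilon>0$ and $\kappa=\min\{b,\varepsilon\}/3$. Let $F$ be a deterministic set of pairs of degree at most $n^{2b-\varepsilon}$. Suppose that $f$ is flat at $\mu W_e$ with value $u_e$ for each $e\in F$. Given $\bX$, draw independent bits $B_e\sim\mathrm{Bern}(f(\zeta_e))$. Their unconditional law is within total variation $o(1)$ of $\bigotimes_{e\in F}\mathrm{Bern}(u_e)$, uniformly in $\bW$ and $F$.
\end{lemma}

\subsection{Final algorithm}\label{sec:algorithm}

Let $\cW$ be finite, and fix $(\gamma-2b)_+<\alpha_0<\alpha_1<\alpha$. Split the observations into blocks of sizes $k_1=\lceil2\alpha_1\beta^{-2}\log n\rceil$ and $k_2=k-k_1$. Let $\mu_i=\beta\sqrt{k_i}$ and $\tau=\sqrt{2\alpha_0\log n}$. The preceding lemmas apply to each block. Use Lemma~\ref{lem:flat} to construct
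\begin{align*}
f_1&\ \text{ from }\ (1-q)\,\ind{|x|>\tau}, &&\text{with centers }\mu_1\cW,\\
f_2&\ \text{ from }\ q+(1-2q)\,\ind{|x|>\mu_2/2}, &&\text{with centers }\{0\}\cup\mu_2\cW.
\end{align*}
Here $\varepsilon\in(0,1)$ is small enough that the lemma applies and $(\gamma-\alpha_0)_++3\varepsilon\le2b$. We take $\kappa$ as in Lemma~\ref{lem:bits}.

Set $c=\varepsilon^2/24$, $\sigma_*=1/(c\sqrt{\log n})$, $\varphi_*(x)=\varphi(x-1/\sigma_*)$ and $q'=(1-q)^2+q^2$. Define
\begin{equation}\label{eq:kernels}
\chi_0=\frac{q'\varphi-q\varphi_*}{q'-q},\qquad
\chi_1=\frac{(1-q)\varphi_*-(1-q')\varphi}{q'-q}.
\end{equation}
On $I=[-4\sqrt{\log n},4\sqrt{\log n}]$ we have $n^{-5c}\le\varphi_*/\varphi\le n^{5c}$, whereas $q=n^{-6c}$. Thus $\chi_0$ and $\chi_1$ are positive on $I$ for large $n$.

\medskip\noindent\textbf{Algorithm 1} (GGM estimation with one score query).
\begin{enumerate}\itemsep0pt
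\item For each $e\in\U$, compute $\zeta_e^{(1)}$ and $\zeta_e^{(2)}$ from the two blocks.
\item Put each $e$ in a candidate set $\Gamma$ with probability $f_1(\zeta^{(1)}_e)$.
\item Draw $B_e\sim\mathrm{Bern}(f_2(\zeta^{(2)}_e))$ if $e\in\Gamma$, and $B_e\sim\mathrm{Bern}(q)$ otherwise.
\item Draw $y_e/\sigma_*$ from the density proportional to $\chi_{B_e}$ on $I$.
\item Return $\hat\ba=\ind{\by+\sigma_*^2\,\bg(\by,\sigma_*)\ge1/2}$.
\end{enumerate}
All random choices use independent coins. Step 4 can be done by rejection sampling, since $\chi_0\le2\varphi$ and $\chi_1\le2\varphi_*$. Apart from the query, the expected cost is $O(k|\U|)$ real operations.

\begin{theorem}\label{thm:upper}
Let $b>0$, let $\cW$ be finite, and let $\alpha>(\gamma-2b)_+$. Uniformly over graphs and weights, the vector $\by$ of Algorithm 1 satisfies
\begin{equation}\label{eq:tv}
\mathrm{TV}\big(\mathrm{Law}(\by),\,\mathcal N(\ba,\sigma_*^2\bI)\big)\to0.
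\end{equation}
Consequently, for every prior $p$, every score $\bg$ and every $\delta>0$,
\begin{equation}\label{eq:risk}
\PP\big(|\hat\ba\triangle\ba|>\delta m\big)\le\frac{8H(p)+4\Delta_{\sigma_*}(\bg)}{c^2\,\delta\, m\log n}+o(1).
\end{equation}
In particular, the graph is recovered whenever $H(p)+\Delta_{\sigma_*}(\bg)=o(m\log n)$.
\end{theorem}

\begin{proof}
Fix the graph and its weights. We first bound the degree of $\Gamma$. W.h.p.\ every row of the first block has norm $(1+o(1))\sqrt{k_1}$. Since $f_1$ vanishes on $[-\tau,\tau]$, every $e\in\Gamma$ then satisfies $|t_e|\ge(1-o(1))\mu_1\tau$ in that block. Let $N$ count the non-edges in $\U$ at a given node that satisfy this inequality. For a fixed integer $s>2/\varepsilon$, Lemma~\ref{lem:mgf} with $V_e=\pm\tau/\mu_1$ gives
\[
\E\binom Ns\le\big(Dn^{-\alpha_0+o(1)}\big)^s,
\qquad\text{so}\qquad
\PP\big(N\ge n^{(\gamma-\alpha_0)_++\varepsilon}\big)\le n^{-s\varepsilon+o(1)}.
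\]
Take a union bound over nodes and add the at most $d$ true edges at each. W.h.p.\ $\Gamma$ has degree at most $n^{2b-\varepsilon}$.

Condition on such a $\Gamma$ and apply Lemma~\ref{lem:bits} to the second block with $F=\Gamma$. Up to total variation $o(1)$, the bits $(B_e)_{e\in\U}$ are independent, with mean $1-q$ on $\ba\cap\Gamma$ and mean $q$ elsewhere. This law depends on $\Gamma$ only through $\ba\cap\Gamma$, so the dependence among the false candidates has disappeared.

Next apply Lemma~\ref{lem:bits} to the first block with $F=\ba$. Up to total variation $o(1)$, the true edges enter $\Gamma$ independently with probability $1-q$. Up to the same error, the bits are therefore independent, with mean $q'$ on $\ba$ and mean $q$ off $\ba$.

By \eqref{eq:kernels}, both $\chi_i$ integrate to one, and
\[
(1-q)\chi_0+q\chi_1=\varphi,\qquad (1-q')\chi_0+q'\chi_1=\varphi_* .
\]
Also $\int_{\mathbb R\setminus I}|\chi_i|=O(n^{-4})$. Summing this truncation error over $\U$ proves \eqref{eq:tv}.

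Let $\mathrm{mmse}(t)$ be the Bayes squared error at noise variance $1/t$. It is nonincreasing, and the mutual information of that channel equals $\frac12\int_0^t\mathrm{mmse}$ (Guo et al., 2005). Hence $\mathrm{mmse}(t)\le2H(p)/t$. If $\by$ were exactly $\ba+\sigma_*\bz$, orthogonality would give
\[
\E|\hat\ba\triangle\ba|\le4\,\E\|\bar\ba_{\bg}-\ba\|^2\le4\sigma_*^2\big(2H(p)+\Delta_{\sigma_*}(\bg)\big).
\]
Markov's inequality and \eqref{eq:tv} yield \eqref{eq:risk}.
\end{proof}

Steps 1--4 do not use the prior. By \eqref{eq:tv}, any method for the Gaussian channel can replace Step 5, including a full diffusion sampler. A network trained on complete adjacency matrices can be used by appending the known entries with fresh noise.

\section{LOWER BOUNDS}

In this section all known entries are zero and all graphs have exactly $m$ edges. Estimators may be randomized and computationally unbounded. An object is \emph{computed from $\bX$} if it is a function of $\bX$ and of randomness independent of the graph and the data. Let $h=h_n\to\infty$ with $h=o(\log n)$, and set
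\[
\sigma_0=\sqrt{2/h},\qquad \theta=\frac1{2\sigma_0}=\sqrt{h/8},\qquad Y(\by,\sigma)=\{e\in\U:y_e>\sigma\theta\}.
\]

\subsection{Scores that answer only plausible queries}

Let $\fS$ be a group of node permutations preserving $\U$, possibly trivial. Let $\nu$ be an $\fS$-invariant law on weighted graphs $G$, and write $\ba$ for the edge set of $G$. We seek an $\fS$-invariant relation, ``$(\by,\sigma)$ is \emph{compatible} with $G$'', defined for $\sigma\le\sigma_0$ and having two properties.
\begin{itemize}
\item[(C1)] For each $G$ and each $\sigma\le\sigma_0$, the pair $(\ba+\sigma\bz,\sigma)$ is incompatible with $G$ with probability at most $\xi$.
\item[(C2)] Let $G\sim\nu$ generate $\bX$. There is an event $\cE$, determined by $(G,\bX)$ and holding w.h.p., such that every query computed from $\bX$ satisfies $\PP(\cE,\text{ the query is compatible with }G)\le\xi$.
\end{itemize}

\begin{lemma}\label{lem:oracle}
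Under (C1) and (C2), there is a random choice of a prior $p$, of edge weights, and of a score $\bg$ with the following properties.

(a) The prior is $\fS$-invariant, $\bg$ is $\fS$-equivariant, and $H(p)\le hm+\log(2|\fS|)$. W.h.p., $\Delta(\bg)\le\max\{e^{-m},2n^2m\xi\}$.

(b) Averaged over this choice, the true weighted graph has law $\nu$. Any estimator using $Q$ queries and $Q$ independent training graphs from $p$ can be coupled with an estimate computed from $\bX$, so that they differ with probability at most $Q(|\fS|\xi+e^{-hm})+o(1)$.
\end{lemma}

\subsection{Too many unknown pairs}

Give every edge weight $1$. Let $\nu$ add $m$ edges one at a time, each uniformly among the unused pairs of $\U$ whose endpoints have degree below $d$. At most $m+2mD/d\le|\U|/2$ pairs are excluded at any step. Hence each ordered list of edges has probability at most $(2/|\U|)^m$.

Choose $h=o(\log n)$ such that $h/(1+\omega)\to\infty$ and $\log|\fS|=o(hm)$. This is always possible for the trivial group, and it is possible for any $\fS$ if $m/n\to\infty$. For $\varepsilon>0$, define
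\[
K=e^{\sqrt{h(1+\omega)}}=e^{o(h)},\qquad R=n^{\alpha+\varepsilon},\qquad
\pi_{\bX}(Y)=\frac1{|\U|}\sum_{e\in Y}\min\{e^{t_e-\mu^2/2},R\}.
\]
The measure $\pi_{\bX}$ plays the role of the posterior law of one edge. Call a matrix $\bX$ \emph{regular} if its entries lie in $[-n,n]$ and $\pi_{\bX}(\U)\le K$. The next lemma says that a set computed from $\bX$ can contain many true edges only if it has large mass.

\begin{lemma}\label{lem:mass}
Suppose $\alpha+3\varepsilon\le\gamma$. There is an event $\cE$, determined by $(G,\bX)$ and holding w.h.p., on which $\bX$ is regular, such that for every $Y\subset\U$ computed from $\bX$ and all $\rho,\delta\in(0,1]$,
\[
\PP\big(\cE,\ \pi_{\bX}(Y)\le\rho K,\ |Y\cap\ba|\ge\delta m\big)\le(4K^2)^m\rho^{\delta m}.
\]
\end{lemma}

Call $Y$ \emph{generic} if $\pi_{\bX}(Y)\le9e^{-\theta^2/2}K$ for \emph{every} regular $n\times k$ matrix $\bX$. This property does not refer to the observed data, so a score can be defined in terms of it. It is $\fS$-invariant and passes to subsets.

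\begin{lemma}\label{lem:generic}
Suppose $\alpha+3\varepsilon\le\gamma-2b$. For any set $\ba$ of $m$ pairs, $\ba\cup\{e:z_e>\theta\}$ is generic with probability at least $1-e^{-nk\log n}$.
\end{lemma}

\begin{theorem}\label{thm:lower}
(a) If $\alpha<\gamma$, every estimate computed from $\bX$ fails under $\nu$.

(b) Let $\alpha<\gamma-2b$. For every estimator using at most $e^m$ queries and $e^m$ training graphs, there are a prior and a score with
\[
H(p)\le2hm=o(m\log n),\qquad \Delta(\bg)\le e^{-m},
\]
on which it fails. If the graph is fully unknown and $m/n\to\infty$, then $p$ can be taken invariant, and $\bg$ equivariant, under all relabelings of the nodes.
\end{theorem}

\begin{proof}
(a) Take $3\varepsilon=\gamma-\alpha$. An estimate with more than $2m$ edges makes more than $m$ errors. Otherwise $\pi_{\bX}(\hat\ba)\le2mR/|\U|\le n^{-\varepsilon}K$. Apply Lemma~\ref{lem:mass} with $\rho=n^{-\varepsilon}$ and $\delta=\sqrt{h/\log n}=o(1)$. Its bound is $\exp\{m(o(h)-\varepsilon\sqrt{h\log n})\}=o(1)$. So w.h.p.\ such an estimate contains fewer than $\delta m$ true edges.

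(b) Take $3\varepsilon=\gamma-2b-\alpha$. Declare $(\by,\sigma)$ compatible with $G$ if $Y(\by,\sigma)$ is generic and contains at least half of the edges of $G$.

Suppose $\by=\ba+\sigma\bz$ with $\sigma\le\sigma_0$. Then $Y(\by,\sigma)\subset\ba\cup\{e:z_e>\theta\}$, and an edge is absent from $Y(\by,\sigma)$ only if $z_e\le-\theta$. By Lemma~\ref{lem:generic}, incompatibility has probability at most
\[
e^{-nk\log n}+2^me^{-\theta^2m/4}\le e^{-(1/32-o(1))hm}.
\]
Here we used $nk\ge nd\ge m$, which holds for large $n$.

Now take a query computed from $\bX$. On $\cE$ the observed matrix is regular, so compatibility forces $\pi_{\bX}(Y(\by,\sigma))\le9e^{-h/16}K$. Lemma~\ref{lem:mass} with $\delta=1/2$ bounds the probability in (C2) by
\[
(4K^2)^m(9e^{-h/16})^{m/2}=e^{-(1/32-o(1))hm}.
\]
Thus (C1) and (C2) hold with $\xi=e^{-hm/40}$.

Apply Lemma~\ref{lem:oracle} with $Q=e^m$. W.h.p.\ the estimator agrees with one computed from $\bX$, which fails by (a). By Markov's inequality, the conditional probability of failure is $1-o(1)$ for all but an $o(1)$ fraction of the choices of $(p,\bg)$. One of these choices also has $\Delta(\bg)\le e^{-m}$. For the last claim, let $\fS$ be the symmetric group.
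\end{proof}

The threshold $(\gamma-2b)_+$ is therefore the same for every error tolerance between $e^{-m}$ and $o(m\log n)$. It is also the threshold for the simulation \eqref{eq:tv}. Indeed, below it, (C1) and (C2) show that every map of $\bX$ has worst-case total variation error tending to one, at every noise level $\sigma\le\sigma_0$.

\subsection{Unknown edge weights}

In a training input, the noise does not depend on the weight of an edge. The estimator must therefore highlight edges of all weights at nearly the same rate. That rate is approximately an analytic function of the weight, and extrapolating to weight zero shows that non-edges are highlighted too. The following lemma makes this precise. Let $c_0=10^{-6}$, a constant that we have not optimized.

\begin{lemma}\label{lem:weights}
Let $b\ge\gamma/3$, $d\ge\log^2n$, $\alpha<c_0\gamma$ and $\delta=n^{-\gamma/30}$. There is a law $\nu$ on graphs with weights in $[1,2]$ whose edges form $O(\log n)$ weight classes, with sizes differing by at most one. There are also an event $\cE$ determined by $(G,\bX)$ and holding w.h.p., measures $\pi_j$ on $\U$ depending only on $\bX$, and numbers $c_j$, such that:

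(i) $\sum_jc_j=1$, $\sum_j|c_j|\le\delta^{-1/2}$, and $\pi_j(Y)\le|Y|/(\delta|\U|)$ for all $Y$;

(ii) on $\cE$, $\sum_jc_j\pi_j(Y)=|Y|/|\U|+o(1)$ uniformly in $Y$;

(iii) if $Y$ is computed from $\bX$ and $\fr_j(Y)$ is the fraction of class $j$ that lies in $Y$, then
\[
\PP\big(\cE,\ \max_j|\fr_j(Y)-\pi_j(Y)|>2\delta\big)\le\exp(-n^{0.9}).
\]
\end{lemma}

\begin{theorem}\label{thm:weights}
Let $\cW=[1,2]$, $d\ge\log^2n$ and $\alpha<c_0\gamma$, with $b\ge0$ arbitrary. For every estimator using at most $e^{\sqrt n}$ queries and training graphs, there are a prior, weights and a score with $H(p)=o(m\log n)$ and $\Delta(\bg)\le e^{-\sqrt n}$ on which it fails.
\end{theorem}

\begin{proof}
If $b<\gamma/3$, Theorem~\ref{thm:lower} applies. Otherwise use Lemma~\ref{lem:weights}, with $\fS$ trivial and $h=\sqrt{\log n}$. For $\sigma\le\sigma_0$, let $u_\sigma=\PP(Z>\theta-1/\sigma)\ge1/2$. Declare a query compatible with $G$ if $Y=Y(\by,\sigma)$ satisfies
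\[
|Y|\le|\U|/4\qquad\text{and}\qquad \max_j|\fr_j(Y)-u_\sigma|\le\delta.
\]
Since $\theta\to\infty$ and $\delta^2m\ge n^{14/15-o(1)}$, Hoeffding's inequality gives (C1) with $\xi=\exp(-n^{0.9})$.

Suppose that $\cE$ holds, that a query computed from $\bX$ is compatible, and that the deviation in (iii) does not occur. Then $|\pi_j(Y)-u_\sigma|\le3\delta$ for every $j$. By (i) and (ii), $|Y|/|\U|\ge u_\sigma-3\delta^{1/2}-o(1)>1/4$, a contradiction. This proves (C2).

Finally, an estimate computed from $\bX$ with at most $2m$ edges has $\max_j\pi_j(\hat\ba)=o(1)$ by (i). By (iii), it contains $o(m)$ true edges w.h.p. Thus every estimate computed from $\bX$ fails. Lemma~\ref{lem:oracle} completes the proof as in Theorem~\ref{thm:lower}.
\end{proof}

\section{CONCLUSIONS}

For finitely many weight levels, a score-matched graph prior lowers the recovery threshold from $2\beta^{-2}\log D$ to $2\beta^{-2}\log_+(D\beta^2)$, and no further in the worst case. It matches the exact score at this scale precisely when the known entries leave at most $n^{o(1)}\beta^{-2}$ unknown pairs per node. This agrees qualitatively with the roles of $|\U|$ and of screening in the experiments of Sevilla et al. (2024).

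The lower bounds concern what the training loss can certify for a black-box score. They do not assert that a particular trained network behaves like the one we construct, and they do not cover networks trained on simulated GGM data. The sharp threshold remains open for priors with entropy of order $m\log n$, for strong interactions, and for interval-valued weights when $b>0$.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Bangachev, K. and Bresler, G. (2024). Sandwiching random geometric graphs and Erd\H{o}s--R\'enyi with applications: Sharp thresholds, robust testing, and enumeration. arXiv preprint.

Brennan, M., Bresler, G., and Huang, B. (2021). De Finetti-style results for Wishart matrices: Combinatorial structure and phase transitions. arXiv:2103.14011.

Brennan, M., Bresler, G., and Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. \emph{COLT}.

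Bresler, G. and Harbuzova, A. (2025). Computational equivalence of spiked covariance and spiked Wigner models via Gram-Schmidt perturbation. arXiv:2503.02802.

Bruna, J. and Han, J. (2024). Posterior sampling with denoising oracles via tilted transport. arXiv:2407.00745.

Dalalyan, A. and Tsybakov, A. (2008). Aggregation by exponential weighting, sharp PAC-Bayesian bounds and sparsity. \emph{Machine Learning}, 72.

Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. \emph{Handbook of the Geometry of Banach Spaces}, vol.~1.

Guo, D., Shamai, S., and Verd\'u, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inf. Theory}, 51.

Gupta, S., Jalal, A., Parulekar, A., Price, E., and Xun, Z. (2024). Diffusion posterior sampling is computationally intractable. \emph{ICML}.

Hou, Z. and Liu, J. (2026). Recovery thresholds for hidden weighted sparse graphs. arXiv:2606.14335.

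Lee, I., Xu, X., and Chi, Y. (2026). Diffusion models are provably efficient priors for sparse recovery. arXiv:2611.24602.

Lou, M., Bresler, G., and Pananjady, A. (2025). Efficient reductions from a Gaussian source with applications to statistical-computational tradeoffs. arXiv:2510.07250.

Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. \emph{Ann. Statist.}, 43.

Misra, S., Vuffray, M., and Lokhov, A. (2020). Information theoretic optimal learning of Gaussian graphical models. \emph{COLT}.

Sevilla, M., Marques, A. G., and Segarra, S. (2024). Estimation of partially known Gaussian graphical models with score-based structural priors. \emph{AISTATS}. arXiv:2401.14340.

Vincent, P. (2011). A connection between score matching and denoising autoencoders. \emph{Neural Computation}, 23.

Wang, W., Wainwright, M., and Ramchandran, K. (2010). Information-theoretic bounds on model selection for Gaussian Markov random fields. \emph{ISIT}.

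Wyner, A. (1975). The common information of two dependent random variables. \emph{IEEE Trans. Inf. Theory}, 21.

Xun, Z. and Price, E. (2026). Query lower bounds for diffusion sampling. arXiv:2604.10857.\par}

\appendix
\section*{Supplementary Material}
\section{PROOFS OF LEMMAS}

The matrix $\bW$ has bounded entries, and its spectral and $\ell_1\to\ell_1$ norms are $O(d)$. The Neumann series for $\bS$ therefore gives
\begin{equation}\label{eq:neumann}
\|\bS-\bI\|=O(\beta d),\qquad \|\bS-\bI-\beta\bW\|=O(\beta^2d^2),\qquad
\max_{i,j}|(\bS-\bI-\beta\bW)_{ij}|=O(\beta^2d),
\end{equation}
where the first two bounds hold in both norms.

\subsection{Proof of Lemma~\ref{lem:mgf}}

Let $\bV$ be the symmetric matrix with entries $V_e$ on $F$ and zeros elsewhere. The expectation equals $\det(\bI-\beta\bS^{1/2}\bV\bS^{1/2})^{-k/2}$. The subtracted matrix has spectral norm $O(\beta d)$, so the logarithm is
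\[
\frac{k\beta}2\tr(\bS\bV)+\frac{k\beta^2}4\|\bS^{1/2}\bV\bS^{1/2}\|_F^2\,(1+O(\beta d)).
\]
By \eqref{eq:neumann}, the trace is $2\beta\sum_eV_eW_e+O(|F|\beta^2d)$ and the squared norm is $2(1+O(\beta d))\sum_eV_e^2$. Substitution proves the claim.\qed

\subsection{Proof of Lemma~\ref{lem:flat}}

Fix an integer $N\ge3/\kappa$. The Gram matrix of $1,x,\dots,x^{2N}$ in $L^2([-1,1],\varphi)$ is invertible. Hence there are bounded functions $\psi_0,\dots,\psi_{2N}$, polynomial on $[-1,1]$ and zero outside, with $\int\psi_l(x)x^{l'}\varphi(x)\,dx=\ind{l=l'}$. We seek $f=f^0+\sum_{j,l}\lambda_{jl}\psi_l(\cdot-c_j)$ such that
\begin{equation}\label{eq:moments}
\int\big(f(c_j+x)-u_j\big)x^l\varphi(x)\,dx=0\qquad\text{for all }j\text{ and }0\le l\le2N.
\end{equation}
This is a system $(\bI+\mathbf E)\boldsymbol\lambda=\mathbf v$ of constant size. Every nonzero entry of $\mathbf E$ or $\mathbf v$ is the integral of a bounded function against $x^l\varphi$ over $|x|\ge\varepsilon\sqrt{\log n}$, and so is $O(n^{-\varepsilon^2/3})$. The system thus has a solution of size $O(n^{-\varepsilon^2/3})=o(q)$. In particular, $0\le f\le1$.

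Let $\Psi(\delta,s)=\int(f(c_j+x)-u_j)\,s^{-1}\varphi((x-\delta)/s)\,dx$. A partial derivative of order at most $N$ at $(0,1)$ integrates $f(c_j+x)-u_j$ against $\varphi$ times a polynomial of degree at most $2N$. It vanishes by \eqref{eq:moments}. Since $|f-u_j|\le1$, the derivatives of order $N+1$ are bounded near $(0,1)$ independently of $n$. Taylor's theorem gives $\Psi=O(n^{-\kappa(N+1)})=O(n^{-3})$.\qed

\subsection{Proof of Lemma~\ref{lem:bits}}

Note that $k=n^{2b+o(1)}$. The following statements hold simultaneously w.h.p.
\begin{itemize}\itemsep0pt
\item[(i)] $\big|\|\br_i\|/\sqrt k-1\big|\le n^{-b+o(1)}$ for all $i$.
\item[(ii)] $|\langle\br_i,\br_{i'}\rangle|/\|\br_i\|=O(\sqrt{\log n})$ for all $i\ne i'$.
\item[(iii)] For each node, the Gram matrix of the rows of its $F$-neighbors is at least $(k/2)\bI$.
\end{itemize}
Statement (i) is chi-square concentration. In (ii), the ratio is normal given $\br_i$, with mean $\Sigma_{ii'}\|\br_i\|/\Sigma_{ii}=O(\mu)$ and bounded variance. For (iii), an $s\times k$ standard normal matrix has least singular value at least $\sqrt k-\sqrt s-t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek, 2001). Here $s=o(k)$ and $\bS\succeq(1-o(1))\bI$.

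Process the nodes in increasing order. At node $j$, reveal the variables $\zeta_{ij}$ with $(i,j)\in F$ and $i<j$ one at a time, together with their bits. Then reveal $\br_j$. Given the earlier rows,
\[
\br_j=\mathbf v+s_j\bz,\qquad \mathbf v=\sum_{i<j}c_i\br_i,\qquad \mathbf c=\bS_{<j,<j}^{-1}\bS_{<j,j},
\]
with $\bz$ standard normal in $\mathbb R^k$. By \eqref{eq:neumann}, $s_j=1+O(\beta d)$, $\|\mathbf c\|_1=O(\beta d)$ and $\|\mathbf c-\beta\bW_{<j,j}\|_1=O(\beta^2d^2)$.

Consider $e=(i,j)$, and let $\bu=\br_i/\|\br_i\|$. Let $\bP$ project onto the span of the rows of the neighbors of $j$ that were already processed at this node. The past reveals $\bP\bz$ and is independent of $(\bI-\bP)\bz$. Given the past, therefore,
\[
\zeta_e\sim\mathcal N\Big(\langle\bu,\mathbf v\rangle+s_j\langle\bP\bu,\bz\rangle,\ s_j^2(1-\|\bP\bu\|^2)\Big).
\]
By (i) and (ii),
\[
|\langle\bu,\mathbf v\rangle-\mu W_e|\le\big|c_i\|\br_i\|-\mu W_e\big|+O(\|\mathbf c\|_1\sqrt{\log n})\le n^{-b+o(1)}.
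\]
By (ii) and (iii), $\|\bP\bu\|^2=O(n^{2b-\varepsilon}\log n/k)=n^{-\varepsilon+o(1)}$. The vector $\bP\bu$ depends only on earlier rows, so w.h.p.\ $|\langle\bP\bu,\bz\rangle|\le3\|\bP\bu\|\sqrt{\log n}$ for all $e$.

Thus w.h.p.\ every conditional law has the form $\mathcal N(\mu W_e+\delta,s^2)$ with $|\delta|+|s-1|\le n^{-\kappa}$. At each step this condition is determined by the past. When it holds, flatness gives $\PP(B_e=1\mid\text{past})=u_e+O(n^{-3})$. Couple $B_e$ optimally, given the past, with a $\mathrm{Bern}(u_e)$ bit. The new bits are independent, and the two sequences differ with probability $o(1)+O(|F|n^{-3})=o(1)$.\qed

\subsection{Proof of Lemma~\ref{lem:oracle}}

Draw $M=\lceil e^{hm}\rceil$ independent templates from $\nu$. Generate a weighted graph by choosing a uniform template and applying a uniform element of $\fS$. Let $p$ be the law of its edge set. The invariance and the entropy bound follow. We specify $\bar\ba_{\bg}$ on three ranges of $\sigma$. Each rule is equivariant.

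\emph{Small noise, $\sigma\le1/n$.} Round $\by$ entrywise to $\{0,1\}$. Then
\[
\Delta_\sigma\le\sigma^{-2}\E\|\bar\ba_{\bg}-\ba\|^2\le\sigma^{-2}n^2e^{-1/(8\sigma^2)}\le e^{-m}.
\]

\emph{Intermediate noise, $1/n<\sigma\le\sigma_0$.} Take the exact posterior on relabeled templates given $\by$, condition it on compatibility with $(\by,\sigma)$, and return the mean edge vector. Return $\mathbf 0$ if none is compatible. If $\eta(\by)$ is the posterior probability of incompatibility, then $\|\bar\ba_{\bg}-\bar\ba_p\|^2\le2m\,\eta(\by)$. By (C1), $\E\eta(\by)\le\xi$, so $\Delta_\sigma\le2n^2m\xi$.

\emph{Large noise, $\sigma>\sigma_0$.} Return $\bar\ba_\nu$, the posterior mean under $\nu$. Its accuracy follows from a soft-covering argument (cf.\ Wyner, 1975). Both means have norm at most $\sqrt m$, so
\[
\E_{p_\sigma}\|\bar\ba_p-\bar\ba_\nu\|^2\le2\sqrt m\Big(\int\|p_\sigma\bar\ba_p-\nu_\sigma\bar\ba_\nu\|+\sqrt m\int|p_\sigma-\nu_\sigma|\Big).
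\]
Increasing $\sigma$ convolves both differences with a Gaussian, so both integrals are largest at $\sigma_0$. Let $\phi$ be the density of $\sigma_0\bz$. The function $p_{\sigma_0}$ is an average of $M$ independent terms with mean $\nu_{\sigma_0}$. By Cauchy--Schwarz, and Jensen's inequality over relabelings,
\[
\Big(\E\int|p_{\sigma_0}-\nu_{\sigma_0}|\Big)^2\le\frac1M\,\E_\nu\int\frac{\phi(\by-\ba)^2}{\phi(\by)}\,d\by=\frac{e^{m/\sigma_0^2}}M\le e^{-hm/2}.
\]
The same argument bounds the expected vector integral by $\sqrt m\,e^{-hm/4}$. Hence $\E\sup_{\sigma>\sigma_0}\Delta_\sigma\le2hm\,e^{-hm/4}=o(e^{-m})$. Markov's inequality proves (a).

For (b), assume by symmetry that the true graph $G$ comes from the first template. The other templates are independent of $(G,\bX)$. Consider a reference run of the estimator in which the score and the training graphs are built from these other templates alone. Its queries and its output are computed from $\bX$.

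The two training sets can be coupled to agree except with probability $Q/M$. The two scores agree at small and large noise. At intermediate noise, they agree unless the query is compatible with a relabeling of $G$, or equivalently, unless a relabeling of the query is compatible with $G$. Apply (C2) to the at most $Q|\fS|$ relabeled queries of the reference run. The runs coincide except with probability $Q/M+Q|\fS|\xi+\PP(\cE^c)$.\qed

\subsection{Proof of Lemma~\ref{lem:mass}}

Let $\ell_e(w)=\exp(wt_e-w^2\mu^2/2)$. The likelihood ratio of $\bX$ with respect to a standard normal matrix is
\begin{equation}\label{eq:lr}
L=\det(\bI-\beta\bW)^{k/2}\exp\Big(\sum_{e\in\ba}W_et_e\Big)=e^{O(m\omega)}\prod_{e\in\ba}\ell_e(W_e),
\end{equation}
since $\log\det(\bI-\beta\bW)=-\beta^2(1+O(\beta d))\sum_eW_e^2$. Write $\ell_e=\ell_e(1)$ and $\bar\ell_e=\min\{\ell_e,R\}$. Let $\cE$ be the event that $\bX$ is regular and $L\le K^m\prod_{e\in\ba}\bar\ell_e$.

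We check that $\cE$ holds w.h.p.\ for each graph. The entries of $\bX$ lie in $[-n,n]$ w.h.p. For a non-edge, Lemma~\ref{lem:mgf} gives $\E\ell_e=e^{O(\omega)}$. Thus $\E\pi_{\bX}(\U)\le e^{O(\omega)}+mR/|\U|=o(K)$. For an edge and $\lambda=\varepsilon/(2\alpha)$, the same lemma gives
\[
\E\log(\ell_e/\bar\ell_e)\le\lambda^{-1}\E(\ell_e/R)^\lambda=n^{-\lambda\varepsilon/2+o(1)}.
\]
So w.h.p.\ $\prod_{e\in\ba}\ell_e\le e^m\prod_{e\in\ba}\bar\ell_e$. Together with \eqref{eq:lr} and $1+\omega=o(\log K)$, this proves $\PP(\cE)\to1$.

Now change measure to a standard normal $\bX$, and fix $\bX$ and the randomness defining $Y$. Only regular $\bX$ with $\pi_{\bX}(Y)\le\rho K$ contribute. Since each list of edges has probability at most $(2/|\U|)^m$, the contribution is at most
\[
(2K)^m\sum_{(e_1,\dots,e_m)}\ \prod_{s=1}^m\pi_{\bX}(\{e_s\}),
\]
where the sum runs over lists with at least $\delta m$ entries in $Y$. There are at most $2^m$ choices for the positions of these entries, and each choice contributes at most $\rho^{\delta m}K^m$.\qed

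\subsection{Proof of Lemma~\ref{lem:generic}}

Since $2b<\gamma\le1$, we have $k\le n$ for large $n$. Consider the matrices $\bX'$ with entries in $n^{-3}\mathbb Z\cap[-n,n]$. There are at most $e^{5nk\log n}$ of them. Rounding a regular $\bX$ to this grid changes each $t_e$ by at most $1/n$. Hence $\pi_{\bX}/2\le\pi_{\bX'}\le2\pi_{\bX}$.

Let $Y_0=\{e:z_e>\theta\}$ and $\rho=e^{-\theta^2/2}$. The pairs belong to $Y_0$ independently, with probability at most $\rho$. For fixed $\bX'$, the inequality $e^x-1\le2x$ on $[0,1]$ gives
\[
\E\exp\big(|\U|\pi_{\bX'}(Y_0)/R\big)\le\exp\big(2\rho|\U|\pi_{\bX'}(\U)/R\big).
\]
By Markov's inequality and a union bound, with probability at least $1-e^{-nk\log n}$ every grid matrix satisfies
\[
\pi_{\bX'}(Y_0)\le2\rho\,\pi_{\bX'}(\U)+6Rnk\log n/|\U|.
\]
On this event, every regular $\bX$ satisfies
\[
\pi_{\bX}(Y_0\cup\ba)\le8\rho K+\frac{R(12nk\log n+m)}{|\U|}=8\rho K+n^{\alpha+\varepsilon+2b-\gamma+o(1)}.
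\]
The last term is at most $n^{-2\varepsilon+o(1)}$, while $\rho K=n^{-o(1)}$. The total is at most $9\rho K$.\qed

\subsection{Proof of Lemma~\ref{lem:weights}}

\emph{Construction.} Let $J=\lceil1050\mu^2\rceil$ and $w_j=1+j/J$ for $0\le j\le J$. Draw $m$ independent uniform pairs from $\U$, conditioned on being distinct and forming a graph of degree at most $d$. Give the $s$-th pair the weight $w_j$ with $j\equiv s\pmod{J+1}$. This defines $\nu$.

For large $n$, $m/|\U|\le\delta^{29}$ and $\omega\le\delta^9$. The pairs are distinct with probability at least $(1-\delta^{29})^m$. Given this, a node has degree at least $d$ with probability at most $\binom Dd(m/|\U|)^d\le(e/8)^d=o(1/n)$. So each list has $\nu$-probability at most $e^{m\delta^3}|\U|^{-m}$.

With $\ell_e(w)$ as in \eqref{eq:lr}, define
\[
\bar\ell_e(w)=\min\{\ell_e(w),1/\delta\},\qquad
\pi_j(Y)=\frac1{|\U|}\sum_{e\in Y}\bar\ell_e(w_j),\qquad
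c_j=\prod_{i\ne j}\frac{w_i}{w_i-w_j}.
\]
The $c_j$ are the Lagrange coefficients for evaluation at zero. Thus $\sum_jc_j=1$ and
\[
\sum_j|c_j|\le\sum_j\frac{(2J)^J}{j!\,(J-j)!}=\frac{(4J)^J}{J!}\le e^{3J}=n^{6300\alpha+o(1)}\le\delta^{-1/2}.
\]
This proves (i).

\emph{Truncation.} For every pair and every $w\in[1,2]$, Lemma~\ref{lem:mgf} gives $\E(\delta\ell_e(w))^{20}\le\delta^{20}n^{1680\alpha+o(1)}\le\delta^{10}$. Consequently,
\begin{equation}\label{eq:trunc}
\E\big(\ell_e(w)-\bar\ell_e(w)\big)\le\delta^9,\qquad \E\log\big(\ell_e(w)/\bar\ell_e(w)\big)\le\delta^{10}.
\end{equation}

\emph{Extrapolation.} If $|t_e|\le100\mu^2$, the entire function $\ell_e(\cdot)$ is bounded by $e^J$ on the circle $|w|=10$. Since $\ell_e(0)=1$, Hermite's interpolation formula gives
\[
\Big|1-\sum_jc_j\ell_e(w_j)\Big|=\Big|\frac1{2\pi}\oint_{|w|=10}\frac{\ell_e(w)}w\prod_j\frac{w_j}{w_j-w}\,dw\Big|\le(e/4)^J=o(1).
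\]
For a non-edge and $w\in[0,2]$, Lemma~\ref{lem:mgf} and Chernoff's bound give
\[
\E\big[\ell_e(w)\ind{|t_e|>100\mu^2}\big]\le2e^{-98^2\mu^2/2+o(1)}=o(e^{-3J}).
\]
Together with \eqref{eq:trunc}, these bounds show that $\E|1-\sum_jc_j\bar\ell_e(w_j)|=o(1)$ for non-edges. The true edges contribute $O(\delta^{29}\delta^{-3/2})$ to the average of this quantity over $\U$. By Markov's inequality, (ii) holds w.h.p.

\emph{Concentration.} For distinct non-edges $e,e'$, Lemma~\ref{lem:mgf} gives $\E\ell_e(w)=1+O(\omega)$, $\E\ell_e(w)\ell_{e'}(w)=1+O(\omega)$ and $\E\ell_e(w)^2\le n^{8\alpha+o(1)}$. The average of $\ell_e(w)$ over non-edges thus has mean squared distance at most $\delta^8$ from one. By \eqref{eq:trunc}, $\E|\pi_j(\U)-1|\le2\delta^4$. Let $\cE$ be the event that (ii) holds and
\[
\max_j|\pi_j(\U)-1|\le\delta^3,\qquad L\le e^{m\delta^3}\prod_{e\in\ba}\bar\ell_e(W_e).
\]
It holds w.h.p.\ by \eqref{eq:lr}, \eqref{eq:trunc} and Markov's inequality.

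Consider the reference law under which $\bX$ is standard normal and, given $\bX$, the edges are independent, with those of class $j$ drawn from $\pi_j/\pi_j(\U)$. On $\cE$, the true joint law of $\bX$ and the edge list has density at most $e^{3m\delta^3}$ with respect to this law. Also, on $\cE$, normalizing $\pi_j$ changes $\pi_j(Y)$ by at most $\delta^3$. Hoeffding's inequality under the reference law bounds the probability in (iii) by
\[
2(J+1)\exp\Big(3m\delta^3-2\delta^2\Big\lfloor\frac m{J+1}\Big\rfloor\Big)\le\exp(-n^{0.9}),
\]
because $\delta J\to0$ and $\delta^2m/J\ge n^{14/15-o(1)}$.\qed

\end{document}
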